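# The Shapes of Simultaneous Confidence Bands in Nonparametric Regression with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, all widths that a simultaneous confidence band of level at least 2/3 can have for a regression function in a known Hölder ball. The errors are independent and Gaussian with known, arbitrary variances, and the design is an arbitrary finite configuration in $\mathbb R^d$. Every probability measure $\pi$, which describes how the error probability is spread over space, defines a profile $t_\pi(x)$. A band of this size around a linear estimator is valid, even for sub-Gaussian errors. Conversely, at any function in the ball of half the radius, the expected length of any valid band is everywhere at least a constant times some $t_\pi(x)$. The constants depend only on dimension and smoothness. Spreading the error probability in proportion to the length of the pointwise intervals gives minimal area up to such a constant. In one dimension we express $t_\pi$ through the design matrices of local polynomial fits. For bounded regression functions and independent symmetric errors of unknown distribution, a conservative wild bootstrap supplies the critical value.

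*Keywords:* Nonparametric regression; confidence bands; irregular design; heteroscedasticity; modulus of continuity; wild bootstrap

*Mathematics Subject Classification:* Primary: 62G15; Secondary: 62G08, 62C20

## 1. INTRODUCTION

A confidence band should be narrow where the data are plentiful and precise, and it has to be wide where they are not. Its widths at different places also compete, since they share one error probability. A band therefore has a shape as well as a size, and one would like to know which shapes are possible and which is best.

Neumann and Polzehl (1998) constructed wild bootstrap bands for unequal variances and clustered designs. They require the number of design points in an interval to be comparable to $n$ times its length, up to a logarithmic term. Their simulations compare the mean areas of bands of different shapes. In their data example they leave out the regions of sparse design, remarking that much larger local bandwidths would be needed. This raises the question studied here: how narrow can a band be if nothing is assumed about the design or the pattern of the variances?

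We treat the bias through a known smoothness bound, as did Knafl, Sacks and Ylvisaker (1985) and Hall and Titterington (1988). Some such bound is unavoidable, see Low (1997). For regular designs and smoothness $\beta$, the optimal uniform size is of order $(\log n/n)^{\beta/(2\beta+d)}$, the rate of Stone (1982).

The closest earlier work concerns nonuniform designs on the line. Gaïffas (2007) found the sharp space-dependent rate, and a corresponding band, for positive Hölder continuous design densities. Gaïffas (2009) admitted densities with zeros of polynomial type, and Schmidt-Hieber and Zamolodtchikov (2024) treated Lipschitz functions under a doubling condition. These results are asymptotic, and their rates carry the same factor $\log n$ at every point.

For arbitrary designs there is a complete theory at a single point. Donoho (1994) showed that a modulus of continuity determines the optimal length of an interval and that linear estimators nearly attain it. Armstrong and Kolesár (2018) showed that random lengths gain little. For $M$ points one can use the error probability $\alpha/M$ at each, as in Juditsky and Nemirovski (2020), which loses at most a factor of order $\sqrt{\log M}$. Freyberger and Rai (2018) studied bands of minimal weighted area by numerical methods.

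We give a theory for whole bands that loses only constant factors. It holds for Hölder balls of any smoothness, in any dimension, for every sample size, design and set of variances, and also for derivatives. The factor $\log n$ is replaced by $\log(1/(\alpha\pi(B)))$, where $B$ is the local window and $\pi$ is a probability measure of our choice. Under Gaussian errors these bands form a complete class up to constants: at a function in the ball of half the radius, no nonlinear or data-driven band is essentially shorter in expectation than all of them. We also identify a measure that minimizes the area up to a constant. We do not obtain sharp constants.

Several ideas are borrowed. If $\pi$ is Lebesgue measure, our penalty is of the kind used by Dümbgen and Spokoiny (2001), and a general $\pi$ resembles a majorizing measure (Talagrand, 1987). The lower bound uses a sparse mixture as in Ingster (1997). The upper bound uses the Hahn–Banach argument of optimal recovery and convex sets of Taylor polynomials, as in Fefferman (2005). That such a set changes shape at only boundedly many scales is an idea from Carruth, Frei-Pearson, Israel and Klartag (2020). Lemma 2.1 combines it with the telescoping argument of real interpolation.

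## 2. THE BANDS AND THE MAIN RESULT

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

at arbitrary nonrandom points $x_i\in\mathbb R^d$, with ties allowed. Let $v_1,\dots,v_n$ be known positive numbers and put $\xi=(\varepsilon_i/\sqrt{v_i})_{i\le n}$. For the construction of bands we assume

$(A_E)$ $\quad E\exp(u'\xi)\le\exp(|u|^2/2)$ for all $u\in\mathbb R^n$.

For lower bounds we assume the special case

$(A_G)$ $\quad$ the $\varepsilon_i$ are independent and $\varepsilon_i\sim N(0,v_i)$.

Let $\beta,L>0$ and $0<A\le\infty$, and let $p$ be the largest integer strictly below $\beta$. Write $f^{(\kappa)}$ for partial derivatives. The class $\mathcal F$ consists of all $f\in C^p(\mathbb R^d)$ with

$$\sup|f|\le A,\qquad |f^{(\kappa)}(x)-f^{(\kappa)}(y)|\le L|x-y|^{\beta-p}\quad\text{for all }x,y\text{ and }|\kappa|=p.$$

We fix a multi-index $\gamma$ with $|\gamma|\le p$ and seek bands for $m^{(\gamma)}$. The main case is $\gamma=0$. Throughout,

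$$0<\alpha\le 1/3,\qquad \lambda_0=\log(1/\alpha)>1.$$

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$ and $\beta$.

**Definition 2.1** A family of data-dependent intervals $I_x$ is an *honest band* if, for every $m\in\mathcal F$, there is an event of $P_m$-probability at least $1-\alpha$ on which $m^{(\gamma)}(x)\in I_x$ for all $x\in\mathbb R^d$.

A band on a subset is obtained by taking $I_x=\mathbb R$ elsewhere.

Put $\|g\|^2=\sum_i g(x_i)^2/v_i$. Let $B(x,h)$ be the closed Euclidean ball, with $B(x,\infty)=\mathbb R^d$. For $h,\lambda\in(0,\infty]$ define the local modulus

$$\omega(x,h,\lambda)=\sup\{|g^{(\gamma)}(x)|:\ g\in\mathcal F,\ \operatorname{supp}g\subset B(x,h),\ \|g\|^2\le\lambda\}.$$

It is nondecreasing in $h$ and $\lambda$, and rescaling $g$ gives

$$\omega(x,h,a\lambda)\le\sqrt a\,\omega(x,h,\lambda)\qquad(a\ge1). \tag{2.2}$$

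The quantity $\omega(x)=\omega(x,\infty,\lambda_0)>0$ is Donoho's modulus, the order of the length of the best pointwise interval. For a probability measure $\pi$ on $\mathbb R^d$ we set

$$\lambda_\pi(x,h)=\log\frac1{\alpha\,\pi(B(x,h))},\qquad t_\pi(x)=\sup_{0<h\le\infty}\omega\big(x,h,\lambda_\pi(x,h)\big). \tag{2.3}$$

Thus $t_\pi(x)\ge\omega(x)$, with equality if $\pi$ is the unit mass at $x$.

**THEOREM 2.1**

(i) *For every probability measure $\pi$ there are nonrandom weights $w_i(x)$ such that, with $\widehat m(x)=\sum_i w_i(x)Y_i$, the band*

$$[\widehat m(x)-Ct_\pi(x),\ \widehat m(x)+Ct_\pi(x)]$$

*is honest under $(A_E)$.*

(ii) *Assume $(A_G)$. For every honest band and every $m_0\in\frac12\mathcal F$ there is a probability measure $\pi$ such that*

$$E_{m_0}|I_x|\ge c\,t_\pi(x)\qquad\text{for all }x\in\mathbb R^d.$$

In particular, whatever expected lengths an honest band has at one such $m_0$, for instance at $m_0=0$, a linear band of nonrandom size achieves them up to a constant at every $m\in\mathcal F$.

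One can also decide whether a given profile $t:\mathbb R^d\to[0,\infty]$ is attainable without searching for $\pi$. Consider the following packing condition.

(P) *Whenever $N\ge1$ functions $g_1,\dots,g_N\in\mathcal F$ have disjoint supports and $\|g_j\|^2\le\log(N/\alpha)$ for all $j$, at least one of them satisfies $|g_j^{(\gamma)}|\le t$ everywhere.*

**THEOREM 2.2**

(i) *Assume $(A_G)$. For every honest band and every $m_0\in\frac12\mathcal F$, the profile $t(x)=CE_{m_0}|I_x|$ satisfies (P). Here $C$ is an absolute constant.*

(ii) *If $t$ satisfies (P), then $t_\pi\le Ct$ for some probability measure $\pi$.*

Together with Theorem 2.1(i), this shows that disjointly supported perturbations are, up to constants, the only obstacle to a narrow band.

The estimator is built as follows. For each level $\lambda_k=2^k\lambda_0$, $k\ge0$, we select at most $e^{\lambda_k}$ points and estimate the Taylor polynomial of $m$ at each. With an irregular design, the estimate at $x$ may draw on several scales. For example, it may take a value from a nearby cluster and a slope from a distant one. Adding the errors of all scales would give an unbounded factor. The next lemma prevents this.

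**LEMMA 2.1** *On a real vector space of dimension $D$, let $a_j$ be seminorms and $b_j$ Euclidean norms, $j\in\mathbb Z$, such that*

$$a_{j+1}\le a_j,\qquad \rho\, b_j\le b_{j+1}\le R\,b_j,$$

*where $1<\rho\le R$. Let $\phi$ be a linear form with $|\phi|\le\max(a_j,b_j)$ for all $j$. Suppose that a vector $P$ can be written, for every $j$, as*

$$P=G_j+H_j,\qquad a_j(G_j)\le1,\quad b_j(H_j)\le1.$$

*Then $|\phi(P)|$ is bounded by a constant depending only on $D$, $\rho$ and $R$.*

### 2.1. Bands of Uniform Size

For $X\subset\mathbb R^d$ put

$$\Omega(X)=\sup\ \min_{j\le N}\ \sup_{x\in X}|g_j^{(\gamma)}(x)|,$$

where the first supremum is over all $N$ and all families admitted in (P).

**COROLLARY 2.1** *Assume $(A_G)$. The infimum of the widths of honest bands of constant nonrandom width on $X$ lies between $c\,\Omega(X)$ and $C\,\Omega(X)$. With $\alpha=1/3$, the same bounds hold for the minimax risk of estimating $m^{(\gamma)}$ over $\mathcal F$ in the supremum norm on $X$.*

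### 2.2. Bands of Minimal Area

Let $\mu$ be a Borel measure with which we measure area, for example Lebesgue measure on the region of interest. Assume $0<\int\omega\,d\mu<\infty$ and put

$$\pi^*(dx)=\frac{\omega(x)\,\mu(dx)}{\int\omega\,d\mu}. \tag{2.4}$$

**THEOREM 2.3** *Assume $(A_G)$. For every $m_0\in\frac12\mathcal F$ and every honest band whose expected length is measurable in $x$,*

$$\int t_{\pi^*}\,d\mu\le C\int E_{m_0}|I_x|\,\mu(dx).$$

Hence the band belonging to $\pi^*$ has minimal mean area up to a constant. If $\int\omega\,d\mu=\infty$, Theorem 2.1(ii) shows that every honest band has infinite mean area at $m_0$.

## 3. PRACTICABLE RULES FOR THE SHAPE AND THE CRITICAL VALUE

For $d=1$ the profile can be read off from matrices of order $p+1$. Let

$$S(x,h)=\sum_{i:\,|x_i-x|\le h}v_i^{-1}X_iX_i',\qquad X_i=\Big(1,\frac{x_i-x}h,\dots,\Big(\frac{x_i-x}h\Big)^p\Big)'.$$

This is the design matrix of a weighted local polynomial fit. It may be singular.

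**THEOREM 3.1** *Let $d=1$ and $\gamma=0$. For every $\pi$ and $x$,*

$$t_\pi(x)^2\asymp\sup_{0<h<\infty}\left[\left(\frac{\mathrm{Id}}{\min(Lh^\beta,A)^2}+\frac{S(x,h)}{\lambda_\pi(x,h)}\right)^{-1}\right]_{11}. \tag{3.1}$$

Replacing $\lambda_\pi$ by $\lambda_0$ gives the order of $\omega(x)^2$, as needed in (2.4).

We return to general $d$ and $\gamma$. When the error distributions are unknown, the $v_i$ serve as working variances, and a critical value can be found by the wild bootstrap of Wu (1986). Ordinary residuals may be far too small where the design is sparse, so we use upper bounds for the $|\varepsilon_i|$. The argument is the classical one for sign changes; compare Arlot, Blanchard and Roquain (2010).

Let $A<\infty$, take the weights constructed for Theorem 2.1(i), and define

$$\operatorname{bias}(x)=\sup_{f\in\mathcal F}\Big|\sum_iw_i(x)f(x_i)-f^{(\gamma)}(x)\Big|,\qquad U(y)=\sup_x\frac{|\sum_iw_i(x)y_i|}{t_\pi(x)}.$$

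With independent random signs $e_i$, put $\varepsilon_i^*=e_i(|Y_i|+A)$ and

$$c_\alpha^*=\inf_{s\ge0}\{s+\alpha^{-1}E^*(U(\varepsilon^*)-s)_+\}.$$

Here $E^*$ is expectation over the signs, so $c_\alpha^*$ is the mean of the upper $\alpha$-tail of the bootstrap distribution.

**PROPOSITION 3.1** *Let $A<\infty$, and let the errors be independent and symmetric about zero. Then the band*

$$\widehat m(x)\pm\big(\operatorname{bias}(x)+c_\alpha^*t_\pi(x)\big)$$

*is honest, and $\operatorname{bias}(x)\le Ct_\pi(x)$. If also $Ee^{s\varepsilon_i}\le e^{s^2K^2v_i/2}$ for all $s$ and $i$, with a possibly unknown $K$, then for all $m\in\mathcal F$*

$$E_mc_\alpha^*\le C\big(K+A/\min_i\sqrt{v_i}\big).$$

## 4. EXAMPLE: A DESIGN THAT THINS OUT

Let $d=1$, $\gamma=0$, $v_i=L=1$, $A=\infty$ and $x_i=(i/n)^{1/(1+a)}$ with $a\ge0$. The design density is then proportional to $x^a$ on $[0,1]$. We assume $(A_G)$, take $n$ large, and let constants depend also on $a$ and $\alpha$.

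We first note a consequence of (3.1). If for some $h$ all eigenvalues of $S(x,h)$ are of order $h^{-2\beta}\lambda_\pi(x,h)$, then $t_\pi(x)\asymp h^\beta$. Indeed, this bandwidth contributes a term of order $h^{2\beta}$, and smaller ones contribute at most $h^{2\beta}$. Larger ones contribute at most $\lambda_\pi(x,h)[S(x,h)^{-1}]_{11}$, because both factors are nonincreasing in the bandwidth.

Comparing sums with integrals shows that, for $x\in[0,1]$ and $h\le1/2$, the eigenvalues are of order $nh(x+h)^a$ once this quantity is large. Put

$$h_0=n^{-1/(2\beta+1+a)},\qquad u=1+x/h_0,\qquad \nu=\frac{\beta}{2\beta+1},$$

and let $\pi$ have density $h_0^{-1}u^{-2}$ on $[0,\infty)$. For $h=h_0(u^{-a}\log(eu))^{1/(2\beta+1)}$ we have $x+h\asymp h_0u$ and $\lambda_\pi(x,h)\asymp\log(eu)$. This calculation, and the same one without the logarithm, give

$$t_\pi(x)\asymp h_0^\beta u^{-a\nu}(\log(eu))^{\nu},\qquad \omega(x)\asymp h_0^\beta u^{-a\nu}\qquad(0\le x\le1).$$

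If $a\nu>1$, both functions have integrals of order $h_0^{\beta+1}$. Simultaneous coverage then costs only a constant factor in area.

Neither of the two customary shapes achieves this. A band of uniform size has area at least $c\,\omega(0)\asymp h_0^\beta$. A band of width $K\omega(x)$ needs $K\ge c(\log n)^\nu$, as follows by applying (P) to disjoint bumps of width $c(\log n/n)^{1/(2\beta+1)}$ in $[1/2,1]$.

## 5. PROOFS

After dividing the observations by $L$, we may assume $L=1$. Let $\mathcal V$ be the linear span of $\mathcal F$, and let $|\cdot|_{\mathcal F}$ be the seminorm on $\mathcal V$ with unit ball $\mathcal F$. Put $\theta(f)=(f(x_i)/\sqrt{v_i})_{i\le n}$, so that $|\theta(f)|=\|f\|$.

We use the theorem of John (1948) in the following form, obtained by factoring out the null space. For a seminorm $a$ on a space of dimension $D$ there are linear forms $\phi_1,\dots,\phi_D$ such that $\tilde a=(\sum\phi_r^2)^{1/2}$ satisfies $\tilde a\le a\le\sqrt D\,\tilde a$.

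*Proof of Lemma 2.1* As $l\to\infty$ we have $H_l\to0$, so $\phi(G_l)\to\phi(P)$. As $i\to-\infty$ we have $b_i(P)\to0$, so eventually $b_i(G_i)\le2$ and $|\phi(G_i)|\le2$. It therefore suffices to bound $\phi(G_l-G_i)$ uniformly in $i\le l$.

The vector $\Delta=G_l-G_i=H_i-H_l$ satisfies

$$a_l(\Delta)\le2,\qquad b_i(\Delta)\le2. \tag{5.1}$$

For $l=i+1$ this gives $b_l(\Delta)\le2R$, hence

$$|\phi(G_{i+1}-G_i)|\le2R. \tag{5.2}$$

Let $q_j$ be the largest dimension of a subspace on which $a_j\le b_j$. This sequence is nondecreasing, with values in $\{0,\dots,D\}$. Fix an integer $s$ with $\rho^s\ge2\sqrt D$. We claim that

$$|\phi(G_l-G_i)|\le14\qquad\text{if }i\le l\text{ and }q_i=q_{l+s}. \tag{5.3}$$

Choose a subspace $E_0$ of dimension $q_i$ on which $a_i\le b_i$. Take $\tilde a$ for the seminorm $a_l$ and diagonalize $\tilde a^2$ with respect to $b_l^2$. This splits the space as $E_1\oplus E_2$, with $\tilde a\ge2b_l$ on $E_1$ and $\tilde a\le2b_l$ on $E_2$. On $E_2$,

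$$a_{l+s}\le a_l\le2\sqrt D\,b_l\le b_{l+s}.$$

So $\dim E_2\le q_{l+s}=q_i$, and $\dim E_1\ge D-q_i$. On $E_0$ we have $a_l\le a_i\le b_i\le b_l$, whereas $a_l\ge2b_l$ on $E_1$. Hence $E_0\cap E_1=\{0\}$, and these two subspaces span the whole space.

Write $\Delta=y+z$ with $y\in E_0$ and $z\in E_1$. By (5.1),

$$b_i(y)\le2+b_l(z)\le2+\tfrac12a_l(z),\qquad a_l(z)\le2+a_l(y)\le2+b_i(y).$$

Thus $b_i(y)\le6$ and $a_l(z)\le8$. The hypothesis on $\phi$, used at index $i$ for $y$ and at index $l$ for $z$, gives $|\phi(y)|\le6$ and $|\phi(z)|\le8$. This proves (5.3).

The integers split into at most $D+1$ intervals on which $q_j$ is constant. Between two indices of one interval we use (5.2) for the last $s$ steps, or for all steps if there are fewer, and (5.3) for the rest. Between neighbouring intervals we use (5.2). Altogether,

$$|\phi(P)|\le2+(D+1)\big(14+2R(s+1)\big).\qquad\square$$

We need two standard tools.

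**LEMMA 5.1** *Suppose a family of closed balls of finite positive radii in $\mathbb R^d$ has at most $N$ pairwise disjoint members. Then there is a set of at most $N$ points that meets $B(x,2h)$ for every member $B(x,h)$.*

*Proof* For a finite family, select a smallest ball, discard all balls meeting it, and repeat. The selected balls are disjoint. Each member $B(x,h)$ meets a selected ball of radius at most $h$, whose centre then lies in $B(x,2h)$.

In general, associate with each member the set of $N$-tuples in the compact space $(\mathbb R^d\cup\{\infty\})^N$ that have an entry in $B(x,2h)$. These sets are closed and have the finite intersection property, so they have a common element. $\square$

**LEMMA 5.2** *Let $T$ be a seminorm on $\mathbb R^n$, and let $\Phi$ be a linear form on $\mathcal V$ with $|\Phi(f)|\le\max\{|f|_{\mathcal F},T(\theta(f))\}$. Then there is $u\in\mathbb R^n$ such that, for all $y$ and $f$,*

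$$|u'y|\le T(y),\qquad|\Phi(f)-u'\theta(f)|\le|f|_{\mathcal F}.$$

*Proof* Regard $\Phi$ as a form on the graph of $\theta$. By the Hahn–Banach theorem it extends to a form $\tilde\Phi$ on $\mathcal V\times\mathbb R^n$ with $|\tilde\Phi(f,y)|\le\max\{|f|_{\mathcal F},T(y)\}$. Define $u$ by $u'y=\tilde\Phi(0,y)$. $\square$

From now on $D$ is the dimension of the space $\mathcal P$ of polynomials of degree at most $p$, and $J_xf\in\mathcal P$ is the Taylor polynomial of $f$ at $x$. For $0<\lambda\le\infty$ and $0<h<\infty$ define on $\mathcal P$

$$a_{x,\lambda}(P)=\inf\big\{\max(|g|_{\mathcal F},\lambda^{-1/2}\|g\|):\ g\in\mathcal V,\ J_xg=P\big\},$$

$$b_{x,h}(P)=\Big(\sum_{|\kappa|\le p}h^{2(|\kappa|-\beta)}P^{(\kappa)}(x)^2\Big)^{1/2}.$$

The first is a finite seminorm, since $\mathcal V$ contains all smooth functions of compact support. The second is a Euclidean norm with

$$2^{\beta-p}b_{x,h}\le b_{x,h/2}\le2^\beta b_{x,h}.$$

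Taylor's formula gives

$$b_{x,h}(J_xf)\le C|f|_{\mathcal F}\qquad\text{if }J_zf=0\text{ for some }z\in B(x,2h). \tag{5.4}$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 near the origin and supported in the open unit ball. Let $g\in\mathcal F$ satisfy $b_{x,h}(J_xg)\le1$. By Taylor's formula, $|g^{(\kappa)}|\le Ch^{\beta-|\kappa|}$ on $B(x,h)$ for $|\kappa|\le p$. By Leibniz' rule, $c\chi((\cdot-x)/h)g$ then belongs to $\mathcal F$ for a suitable $c\le1$. This function is supported in $B(x,h)$, is bounded in modulus by $|g|$, and has Taylor polynomial $cJ_xg$ at $x$. By homogeneity,

$$|P^{(\gamma)}(x)|\le C\,\omega(x,h,\lambda)\max\{a_{x,\lambda}(P),b_{x,h}(P)\}\qquad(P\in\mathcal P). \tag{5.5}$$

A function supported in $B(x,2h)$ has zero Taylor polynomial on the boundary of that ball. So (5.4) and (5.5) yield

$$\omega(x,2h,\lambda)\le C\,\omega(x,h,\lambda). \tag{5.6}$$

*Proof of Theorem 2.1* Part (ii) follows from the two parts of Theorem 2.2, which are proved below. We prove (i) in three steps.

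*Step 1: the noise.* Let $\lambda_k=2^k\lambda_0$ for $k\ge0$. At most $e^{\lambda_k}$ disjoint balls can each have $\pi$-mass at least $e^{-\lambda_k}$. By Lemma 5.1 there is a set $Z_k$ of at most $e^{\lambda_k}$ points that meets $B(x,2h)$ whenever $0<h<\infty$ and $\pi(B(x,h))\ge e^{-\lambda_k}$.

For $z\in Z_k$, take the forms $\phi_1,\dots,\phi_D$ given by John's theorem for $a_{z,\lambda_k}$. They satisfy

$$|\phi_r(J_zf)|\le\max\{|f|_{\mathcal F},\lambda_k^{-1/2}|\theta(f)|\}.$$

Lemma 5.2 gives vectors $u_{k,z,r}$ with

$$|u_{k,z,r}|\le\lambda_k^{-1/2},\qquad|\phi_r(J_zf)-u_{k,z,r}'\theta(f)|\le|f|_{\mathcal F}. \tag{5.7}$$

Define the seminorm $T(y)=\sup_{k,z,r}|u_{k,z,r}'y|\le|y|$. Under $(A_E)$, for $s\ge2$,

$$P(T(\xi)>s)\le2D\sum_{k\ge0}e^{\lambda_k(1-s^2/2)}\le3D\alpha^{s^2/4}\le9D\,\alpha\,3^{-s^2/4}. \tag{5.8}$$

*Step 2: a deterministic inequality.* Fix $x$ with $t_\pi(x)<\infty$. We show that

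$$|f^{(\gamma)}(x)|\le C_0\,t_\pi(x)\max\{|f|_{\mathcal F},T(\theta(f))\}\qquad(f\in\mathcal V), \tag{5.9}$$

where $C_0=C_0(d,\beta)$. By homogeneity it suffices to prove $|f^{(\gamma)}(x)|\le C_0t_\pi(x)$ when the maximum is at most 1. For $j\in\mathbb Z$ put

$$\lambda(j)=\lambda_\pi(x,2^{-j}),\qquad a_j=a_{x,\lambda(j)},\qquad b_j=b_{x,2^{-j}}.$$

Since $\lambda(j)$ is nondecreasing, these seminorms and norms are as in Lemma 2.1, with $\rho=2^{\beta-p}$ and $R=2^\beta$. By (5.5) and (2.3),

$$|P^{(\gamma)}(x)|\le Ct_\pi(x)\max\{a_j(P),b_j(P)\}\qquad\text{for all }j\text{ and }P\in\mathcal P.$$

It remains to write $J_xf=G_j+H_j$ with $a_j(G_j)\le C$ and $b_j(H_j)\le C$.

If $\lambda(j)=\infty$, take $G_j=J_xf$ and $H_j=0$. Otherwise choose $k\ge0$ with $\lambda(j)\le\lambda_k<2\lambda(j)$. Then $\pi(B(x,2^{-j}))\ge e^{-\lambda_k}$, so some $z\in Z_k$ lies in $B(x,2^{1-j})$. By (5.7), $|\phi_r(J_zf)|\le2$ for all $r$, whence $a_{z,\lambda_k}(J_zf)\le2D$. There is therefore a $g\in\mathcal V$ with

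$$J_zg=J_zf,\qquad|g|_{\mathcal F}\le3D,\qquad\|g\|\le3D\sqrt{\lambda_k}.$$

Put $G_j=J_xg$ and $H_j=J_x(f-g)$. Then $a_j(G_j)\le3\sqrt2D$, and $b_j(H_j)\le C$ by (5.4). Lemma 2.1 now gives (5.9).

*Step 3: the weights.* Apply Lemma 5.2 to $\Phi(f)=f^{(\gamma)}(x)/(C_0t_\pi(x))$. With the resulting vector $u$, put $w_i(x)=C_0t_\pi(x)u_i/\sqrt{v_i}$. Where $t_\pi(x)=\infty$, put $w_i(x)=0$ and $I_x=\mathbb R$. At all other points, for every $m\in\mathcal F$,

$$\Big|\sum_iw_i(x)m(x_i)-m^{(\gamma)}(x)\Big|\le C_0t_\pi(x),\qquad\Big|\sum_iw_i(x)\varepsilon_i\Big|\le C_0t_\pi(x)T(\xi). \tag{5.10}$$

Choose $s_0\ge2$ with $9D\,3^{-s_0^2/4}\le1$. By (5.8), the band of half-width $C_0(1+s_0)t_\pi(x)$ is honest. $\square$

*Proof of Theorem 2.2* (i) Write $P_0=P_{m_0}$ and $\ell(x)=E_{m_0}|I_x|$.

We begin with a single perturbation. Let $g\in\mathcal F$ with $\|g\|^2\le\lambda_0$, and put $f=g/4$, so that $m_0+f\in\mathcal F$. Honesty at $m_0+f$ and the Cauchy–Schwarz inequality give

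$$P_0\big((m_0+f)^{(\gamma)}(x)\notin I_x\big)\le(\alpha e^{\|f\|^2})^{1/2}\le\alpha^{15/32}<3/5.$$

With $P_0$-probability at least $1-1/3-3/5=1/15$, the interval $I_x$ contains both this value and $m_0^{(\gamma)}(x)$. Hence

$$\omega(x)\le60\,\ell(x). \tag{5.11}$$

Now let $g_1,\dots,g_N$ be as in (P), and let $N_0$ be a large absolute constant. If $N\le\max(N_0,1/\alpha)$, then $\|g_1\|^2\le(2+\log N_0)\lambda_0$. In this case (2.2) and (5.11) give $|g_1^{(\gamma)}|\le C\ell$.

Let $N>\max(N_0,1/\alpha)$. Suppose, for a contradiction, that for each $j$ there is a point $z_j$ with $|g_j^{(\gamma)}(z_j)|>48\,\ell(z_j)$. Put $f_j=g_j/4$. Then

$$e^{\|f_j\|^2}\le N^{1/8},\qquad|f_j^{(\gamma)}(z_j)|>12\,\ell(z_j),\qquad f_i^{(\gamma)}(z_j)=0\quad(i\ne j).$$

Any two points meet at most two of the supports, so every sum of distinct $f_j$ lies in $\frac12\mathcal F$. Thus

$$m=m_0+\sum_j\eta_jf_j$$

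lies in $\mathcal F$, where we take the $\eta_j$ to be independent Bernoulli variables with mean $q=N^{-2/3}$. Let $\bar P$ be the resulting marginal law of the data. Below, $o(1)$ denotes terms bounded by a function of $N$ alone that tends to zero.

The likelihood ratios $\Lambda_j=dP_{m_0+f_j}/dP_0$ are independent under $P_0$, and

$$E_0\Lambda_j^2=E_0\Lambda_j^{-1}=e^{\|f_j\|^2}.$$

The density of $\bar P$ with respect to $P_0$ is $\prod_j(1-q+q\Lambda_j)$. Its second moment is at most $\exp(Nq^2N^{1/8})=1+o(1)$. So the total variation distance between $\bar P$ and $P_0$ is $o(1)$.

Consider the data-dependent set

$$W=\{j:\ (m_0+f_j)^{(\gamma)}(z_j)\notin I_{z_j},\ \Lambda_j\ge N^{-1/4}\}.$$

Call $j$ bad if $|I_{z_j}|\ge|f_j^{(\gamma)}(z_j)|$ or $\Lambda_j<N^{-1/4}$. By Markov's inequality, each $j$ is bad with $P_0$-probability at most $1/12+N^{-1/8}$. So the probability that at least $N/2$ indices are bad is at most $1/6+o(1)$. If the band covers $m_0^{(\gamma)}$, all other indices lie in $W$. Therefore

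$$\bar P(\#W<N/2)\le P_0(\#W<N/2)+o(1)\le\tfrac13+\tfrac16+o(1).$$

The band can cover $m^{(\gamma)}$ at all the $z_j$ only if $\eta_j=0$ for every $j\in W$. Given the data, the $\eta_j$ are independent, and for $j\in W$

$$P(\eta_j=0\mid Y)=\frac{1-q}{1-q+q\Lambda_j}\le\frac1{1+N^{-11/12}}.$$

The coverage probability, averaged over the $\eta_j$, is thus at most

$$\tfrac12+o(1)+(1+N^{-11/12})^{-N/2}=\tfrac12+o(1).$$

For large $N_0$ this is less than $2/3$, which contradicts honesty.

(ii) Condition (P) with $N=1$ gives $\omega\le t$. Call a ball $B(x,h)$ of finite radius *$k$-critical* if $\omega(x,h,\lambda_k)>t(x)$. By (P), any collection of disjoint $k$-critical balls has fewer than $\alpha e^{\lambda_k}$ members. Lemma 5.1 gives a set $Z_k$ with $1\le\#Z_k\le\alpha e^{\lambda_k}$ that meets the double of every $k$-critical ball. If there is no such ball, we take any single point.

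Let $\pi$ be the mixture of the uniform distributions on the $Z_k$, $k\ge0$, with weights $2^{-k-1}$. For a $k$-critical ball $B(x,h)$,

$$\lambda_\pi(x,2h)\le\lambda_k+(k+1)\log2\le2\lambda_k. \tag{5.12}$$

Fix $x$ and $h$, and put $\lambda=\lambda_\pi(x,h)$. If $\lambda\le2\lambda_0$, then $\omega(x,h,\lambda)\le\sqrt2\,\omega(x)\le\sqrt2\,t(x)$.

Otherwise $h<\infty$. By (5.12), the ball $B(x,h/2)$ is not $k$-critical for any $k$ with $2\lambda_k<\lambda$. If $\lambda$ is finite, the largest such $k$ satisfies $\lambda\le4\lambda_k$, and (2.2) gives $\omega(x,h/2,\lambda)\le2t(x)$. If $\lambda=\infty$, the same bound follows by letting $k\to\infty$. By (5.6), $\omega(x,h,\lambda)\le Ct(x)$. Taking the supremum over $h$ completes the proof. $\square$

*Proof of Corollary 2.1* A profile equal to a constant $\tau$ on $X$, and infinite elsewhere, satisfies (P) exactly when $\tau\ge\Omega(X)$. The first assertion follows from Theorems 2.2 and 2.1(i).

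Now let $\alpha=1/3$. The upper bound for the risk follows from Theorem 2.2(ii), (5.8) and (5.10). Conversely, by Markov's inequality, an estimator with maximal risk $r$ gives an honest band of half-width $3r$. $\square$

*Proof of Theorem 2.3* We first check measurability. The function $\omega$ is a supremum of continuous functions. For a nonzero $g\in\mathcal F$ of compact support, let $h_g(x)$ be the largest distance from $x$ to the support. Since $\pi(B(x,h_g(x)))$ is upper semicontinuous in $x$, the set

$$O_g=\{x:\|g\|^2<\lambda_\pi(x,h_g(x))\}$$

is open. The profile $t_\pi$ is the supremum of $\omega$ and the functions $|g^{(\gamma)}|1_{O_g}$, so it is lower semicontinuous.

By Theorem 2.1(ii), it suffices to prove $\int t_{\pi^*}d\mu\le C\int t_\pi\,d\mu$ for every $\pi$. As $\omega>0$, $\mu$-almost every $x$ lies in the support of $\pi^*$. For such $x$ put

$$M(x)=\sup_{0<h\le\infty}\frac{\pi(B(x,h))}{\pi^*(B(x,h))}\ge1.$$

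The centred maximal inequality, which holds for any two probability measures on $\mathbb R^d$ (Mattila, 1995, Theorem 2.19), states that

$$\pi^*(M>s)\le C/s\qquad(s>0). \tag{5.13}$$

Let $B=B(x,h)$. If $\pi(B)^2\le\pi^*(B)$, then $\lambda_{\pi^*}(x,h)\le2\lambda_\pi(x,h)$. Otherwise $1/\pi^*(B)\le M(x)^2$, so that $\lambda_{\pi^*}(x,h)\le\lambda_0(1+2\log M(x))$. By (2.2),

$$t_{\pi^*}(x)\le\sqrt2\,t_\pi(x)+\omega(x)\sqrt{1+2\log M(x)}.$$

By (2.4) and (5.13), the $\mu$-integral of the last term is

$$\int\omega\,d\mu\int\sqrt{1+2\log M}\,d\pi^*\le C\int\omega\,d\mu\le C\int t_\pi\,d\mu.\qquad\square$$

*Proof of Theorem 3.1* Denote the matrix entry in (3.1) by $\tau(h)^2$. Then $\tau(h)$ is the maximum of $|P(x)|$ over the polynomials $P(y)=\sum_{k\le p}c_k((y-x)/h)^k$ with

$$\frac{\sum_kc_k^2}{\min(h^\beta,A)^2}+\frac{\|P1_{B(x,h)}\|^2}{\lambda_\pi(x,h)}\le1.$$

For such $P$, the function $c\chi((\cdot-x)/h)P$ is admitted in the definition of $\omega(x,h,\lambda_\pi(x,h))$. Hence $t_\pi(x)\ge c\,\tau(h)$.

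Conversely, let $g$ be admitted there for some $h\le\infty$, with $g(x)\ne0$. Put

$$r=\max_{k\le p}|g^{(k)}(x)|^{1/(\beta-k)}>0,$$

and let $k$ attain the maximum. We have $r\le h$, because $J_{x+h}g=0$ if $h$ is finite. Let $h'=c'r$ and $B=B(x,h')$, with a sufficiently small $c'=c'(\beta)\le1$. By Taylor's formula,

$$|g|\le Cr^\beta\quad\text{and}\quad\tfrac23\le g^{(k)}/g^{(k)}(x)\le\tfrac43\qquad\text{on }B. \tag{5.14}$$

We claim that there is a polynomial $P$ of degree at most $k$ with

$$P(x)=g(x)/2,\qquad|P|\le|g|\ \text{ on }B. \tag{5.15}$$

Granting this, the coefficients of $P$ at scale $h'$ are at most $C\min((h')^\beta,A)$, by equivalence of norms on $\mathcal P$. Moreover,

$$\|P1_B\|^2\le\|g\|^2\le\lambda_\pi(x,h)\le\lambda_\pi(x,h').$$

So $|g(x)|\le C\tau(h')$, which proves the theorem.

To prove (5.15), consider the $k$-dimensional affine space of polynomials of degree at most $k$ with $P(x)=g(x)/2$. The conditions $|P(y)|\le|g(y)|$, for $y\in B\setminus\{x\}$, define closed convex subsets, and any $k+1$ of them have bounded intersection. By Helly's theorem it suffices to satisfy them at $k+1$ distinct points $y_0,\dots,y_k$. Let $l_j$ be the Lagrange polynomials for these points. The conditions can be met provided that

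$$|g(x)|\le2\Sigma,\qquad\text{where }\Sigma=\sum_j|l_j(x)g(y_j)|.$$

Number the points so that $y_0$ is farthest from $x$. Put $\Pi=\prod_{j\ge1}(x-y_j)$ and $Q=\sum_jg(y_j)l_j$. In terms of divided differences,

$$g(x)-Q(x)=\big(g[x,y_1,\dots,y_k]-g[y_0,\dots,y_k]\big)\Pi.$$

Both divided differences are values of $g^{(k)}/k!$ on $B$. By (5.14),

$$|g(x)-Q(x)|\le\big|g[y_0,\dots,y_k]\,\Pi\big|=\Big|\sum_jg(y_j)l_j(x)\frac{x-y_j}{x-y_0}\Big|\le\Sigma.$$

Since also $|Q(x)|\le\Sigma$, the claim follows. $\square$

*Proof of Proposition 3.1* The bound on the bias is in (5.10). The second inequality there holds for every error vector, so $U$ is a finite seminorm with $U(y)\le C_0T((y_i/\sqrt{v_i})_i)$. For $y\in\mathbb R^n$ put

$$\Psi(y)=\inf_{s\ge0}\big\{s+\alpha^{-1}E^*\big(U(e_1y_1,\dots,e_ny_n)-s\big)_+\big\}.$$

The expectation is convex and even in each $y_i$, so $\Psi$ is nondecreasing in each $|y_i|$. Since $|\varepsilon_i|\le|Y_i|+A$, we have $c_\alpha^*\ge\Psi(\varepsilon)$.

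Given the $|\varepsilon_i|$, the number $\Psi(\varepsilon)$ is fixed and $\varepsilon$ has the law of $(e_i|\varepsilon_i|)_i$. Markov's inequality, applied conditionally to $(U(\varepsilon)-s)_+$, gives $P(U(\varepsilon)>\Psi(\varepsilon))\le\alpha$. The band is therefore honest.

For the last assertion put $K_1=\max(2K,4A/\min_i\sqrt{v_i})$. Unconditionally, the $\varepsilon_i^*$ are independent and symmetric, and $|\varepsilon_i^*|\le|\varepsilon_i|+2A$. Hence

$$Ee^{s\varepsilon_i^*}\le\tfrac12E\cosh(2s\varepsilon_i)+\tfrac12\cosh(4sA)\le e^{s^2K_1^2v_i/2}.$$

So $\varepsilon^*/K_1$ satisfies $(A_E)$. Integrating (5.8) over $s\ge2$ gives

$$E\big(U(\varepsilon^*)-2C_0K_1\big)_+\le CK_1\alpha.$$

Taking $s=2C_0K_1$ in the definition of $c_\alpha^*$ yields $E_mc_\alpha^*\le CK_1$. $\square$

## References

Arlot, S., Blanchard, G. and Roquain, E. (2010) Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.*, **38**, 51–82.

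Armstrong, T. B. and Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

Carruth, J., Frei-Pearson, A., Israel, A. and Klartag, B. (2020) A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.*, **36**, 1917–1956.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Dümbgen, L. and Spokoiny, V. G. (2001) Multiscale testing of qualitative hypotheses. *Ann. Statist.*, **29**, 124–152.

Fefferman, C. (2005) A sharp form of Whitney's extension theorem. *Ann. of Math.*, **161**, 509–577.

Freyberger, J. and Rai, Y. (2018) Uniform confidence bands: characterization and optimality. *J. Econometrics*, **204**, 119–130.

Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, **77**, 782–794. See also arXiv:math/0509634.

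Gaïffas, S. (2009) Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica*, **19**, 427–447.

Hall, P. and Titterington, D. M. (1988) On confidence bands in nonparametric density estimation and regression. *J. Multivariate Anal.*, **27**, 228–254.

Ingster, Yu. I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, **6**, 47–69.

John, F. (1948) Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience, New York.

Juditsky, A. and Nemirovski, A. (2020) On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.*, **14**, 458–502.

Knafl, G., Sacks, J. and Ylvisaker, D. (1985) Confidence bands for regression functions. *J. Amer. Statist. Assoc.*, **80**, 683–691.

Low, M. G. (1997) On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

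Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Neumann, M. H. and Polzehl, J. (1998) Simultaneous bootstrap confidence bands in nonparametric regression. *J. Nonparametr. Statist.*, **9**, 307–333.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024) Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, **30**, 1845–1877.

Stone, C. J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Talagrand, M. (1987) Regularity of Gaussian processes. *Acta Math.*, **159**, 99–149.

Wu, C. F. J. (1986) Jackknife, bootstrap and other resampling methods in regression analysis (with discussion). *Ann. Statist.*, **14**, 1261–1343.
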